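# On Binary Greedy Matrices: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Peis characterized the $(0,1)$-matrices $A$ (without zero columns) for which the greedy algorithm solves $\max\{c^Tx \mid Ax\le b,\ x\ge 0\}$ for all $b\ge 0$, both for $c=1$ and for all $c_1\ge\dots\ge c_n\ge 0$. We give a short, self-contained proof. Number the tight rows in the order in which they become tight. Among the sets of tight rows that meet every column, the one that is smallest as a binary number certifies optimality for $c=1$.

**Keywords:** Greedy algorithm, linear programming, max-flow min-cut

## 1 Introduction

Many packing problems take the form

$$\max\{c^Tx \mid Ax\le b,\ x\ge 0\} \tag{1}$$

with $A\in\{0,1\}^{m\times n}$, $b\in\mathbb{R}^m_+$ and $c_1\ge\dots\ge c_n\ge 0$. The *greedy algorithm* begins at $x=0$ and, in step $j=1,\dots,n$, raises $x_j$ as far as feasibility permits. So that every step is finite, we assume throughout that $A$ has no zero column. The output $\bar x$, the *greedy solution*, depends only on $A$ and $b$.

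The matrix $A$ is *greedy* if $\bar x$ is optimal for all such $b$ and $c$. It is *1-greedy* if $\bar x$ is optimal for all such $b$ when $c$ is the all-one vector.

### 1.1 Contribution and related results

Hoffman [6] characterized the 1-greedy matrices. Faigle, Kern and Peis [1, Theorems 1 and 3] found a second characterization and deduced one for greedy matrices. We prove all three in Section 2, using no outside results.

The substance of these theorems is that the stated conditions are sufficient. The proof in [1] is an induction on the last positive component of $\bar x$. It splits the rows into three classes and shows that, among certain later columns, there is a least intersection with one of the classes. It then lowers a suitable entry of $b$, analyses a second greedy run, and bounds the change in the optimal value.

Our proof looks at a single run, makes one extremal choice, and finishes by counting. It needs no induction, no perturbation of $b$, and no separate treatment of ties or zero capacities. It also exhibits an optimal $(0,1)$-solution of the dual program for $c=1$.

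The ingredients have a history. Ford and Fulkerson [3] justified their uppermost path algorithm by showing that this path meets each minimal cut just once (see also [9]). Building a dual solution from the tight constraints in reverse order is the idea behind the two-phase greedy algorithms of Kornblum [8], Frank [4], and Faigle and Peis [2], which assume lattice-like structure. Our extremal set is the one that the *reverse deletion* of primal-dual algorithms [5] would return. Our contribution is the observation that, for this set, a violation of complementary slackness is at once a critical submatrix in the sense of [1].

The necessity argument and Proposition 1 are taken from [1] and proved again here. Our use of a third column to contradict minimality also has a counterpart there. We know Hoffman's theorem through its statement in [1], and we have not been able to compare our argument with his original proof or with his related note [7]. Our claim of simplicity therefore rests on the comparison with [1].

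### 1.2 Covers and max flow

Let $A_j$ be the $j$-th column of $A$ and $S_j=\operatorname{supp}(A_j)$. A *cover* is a set $C$ of rows that meets every $S_j$. For any cover $C$ and any feasible $x$,

$$1^Tx\ \le\ \sum_{j}|C\cap S_j|\,x_j\ =\ \sum_{i\in C}(Ax)_i\ \le\ \sum_{i\in C}b_i. \tag{2}$$

Call row $i$ *tight* if $(Ax)_i=b_i$. Equality holds throughout (2) if all rows of $C$ are tight and $|C\cap S_j|=1$ whenever $x_j>0$. For an edge-path incidence matrix, (2) is the familiar bound of a flow by a cut.

Not every minimal cover of tight rows gives equality. Take the digraph with arcs $ut,su,uv,sv,vt$, numbered $1,\dots,5$, and capacities $b=(1,2,1,1,2)$. Its $(s,t)$-paths are

$$S_1=\{1,2\},\qquad S_2=\{2,3,5\},\qquad S_3=\{4,5\}.$$

The greedy solution is $(1,1,1)$, of value $3$, and the arcs become tight in the order of their numbers. The minimal cover $\{2,5\}$ has capacity $4$, because it meets $S_2$ twice. The cover minimizing $\sum_{i\in C}2^i$ is $\{2,4\}$, which has capacity $3$. This preference for rows that become tight early is all that the general proof requires.

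## 2 Binary greedy matrices

We begin by removing the weights. Write $A^{(k)}=[A_1,\dots,A_k]$.

**Proposition 1 ([1]).** *$A$ is greedy if and only if $A^{(1)},\dots,A^{(n)}$ are all 1-greedy.*

*Proof.* The greedy solution for $A^{(k)}$ is $(\bar x_1,\dots,\bar x_k)$, and the feasible vectors for $A^{(k)}$ are the truncations of those for $A$. So $A^{(k)}$ is 1-greedy exactly when, for every $b$, the vector $\bar x$ maximizes $x_1+\dots+x_k$ subject to the constraints of (1). These $n$ objectives are admissible in (1). Every admissible objective is a non-negative combination of them, since with $c_{n+1}=0$,

$$c^Tx=\sum_{k=1}^n(c_k-c_{k+1})(x_1+\dots+x_k). \qquad\square$$

We use the terminology of [1]. Two rows $I=\{i_1,i_2\}$, taken in either order, and three columns $J=\{j_0<j_1<j_2\}$ form a *non-greedy submatrix* if

$$A_{IJ}=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.$$

This submatrix is *critical* if no $S_j$ with $j<j_0$ is contained in $S_{j_0}\cup S_{j_1}\cup S_{j_2}$. Equivalently, no $j<j_0$ satisfies $A_j\le A_{j_0}+A_{j_1}+A_{j_2}$. Inequalities and maxima of vectors are componentwise.

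**Theorem 1.** *For $A\in\{0,1\}^{m\times n}$ without zero columns, the following are equivalent.*

*(a) $A$ is 1-greedy.*

*(b) For each critical $A_{IJ}$, some $j>j_0$ satisfies*

$$A_{j_0}+A_j\le\max\{A_{j_0},\,A_{j_1}+A_{j_2}\}. \tag{3}$$

*(c) For each critical $A_{IJ}$, some $j>j_0$ satisfies $S_j\subseteq(S_{j_1}\cup S_{j_2})\setminus I$.*

Condition (b) is that of Faigle, Kern and Peis, and (c) is Hoffman's.

*Proof.* (a) $\Rightarrow$ (b). Let $b$ be the right-hand side of (3). By criticality, each $S_j$ with $j<j_0$ contains a row with $b_i=0$, so $\bar x_j=0$. Next, $\bar x_{j_0}=1$, because $A_{j_0}\le b$ and $b_{i_1}=1$. Setting $x_{j_1}=x_{j_2}=1$ and all other variables to zero is feasible and has value $2$, so $\bar x_j>0$ for some $j>j_0$. The non-negative integer vector $b-A_{j_0}$ is then positive on $S_j$, which is (3).

(b) $\Rightarrow$ (c). On $I$, and also outside $S_{j_1}\cup S_{j_2}$, the right-hand side of (3) equals $A_{j_0}$. Hence $A_j$ vanishes there.

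(c) $\Rightarrow$ (a). Run the greedy algorithm for a given $b\ge 0$. Tight rows stay tight, and after step $j$ some row of $S_j$ is tight. So the rows that are tight at the end form a cover. Number them $1,2,\dots$ in the order in which they became tight, starting with those that have $b_i=0$ and breaking ties arbitrarily. Among the covers consisting of tight rows, choose $C$ with the least *weight* $\sum_{i\in C}2^i$. By (2), it suffices to show that $|C\cap S_k|=1$ whenever $\bar x_k>0$.

Suppose that $\bar x_k>0$ and that $C\cap S_k$ contains distinct rows $i_1,i_2$. Let $Z$ be the set of rows that were tight before step $k$. Then $Z$ meets each of $S_1,\dots,S_{k-1}$, and it misses $S_k$ because $\bar x_k>0$. In particular, $i_1$ and $i_2$ have larger numbers than all rows of $Z$.

For $r=1,2$, we have $\sum_{i\in Z}2^i<2^{i_r}$, so $(C\cup Z)\setminus\{i_r\}$ weighs less than $C$ and is not a cover. As $C\cup Z$ is a cover, there is a column $j_r$ with

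$$S_{j_r}\cap(C\cup Z)=\{i_r\}. \tag{4}$$

The three sets $S_k,S_{j_1},S_{j_2}$ are distinct and all miss $Z$. Their union therefore contains none of $S_1,\dots,S_{k-1}$, and in particular $j_1,j_2>k$. By symmetry assume $j_1<j_2$. Then $I=\{i_1,i_2\}$ and $J=\{k,j_1,j_2\}$ form a critical submatrix, and (c) yields some $S_j\subseteq(S_{j_1}\cup S_{j_2})\setminus I$. By (4), this $S_j$ misses the cover $C$, a contradiction. $\square$

**Remark.** The proof gives equality in (2). For a 1-greedy matrix and any $b\ge0$, the greedy value $1^T\bar x$ thus equals the minimum capacity $\sum_{i\in C}b_i$ of a cover.

The characterization for monotone weights follows.

**Theorem 2 ([1, Theorem 3]).** *A matrix $A\in\{0,1\}^{m\times n}$ without zero columns is greedy if and only if, for each critical $A_{IJ}$, some $j$ with $j_0<j\le j_2$ satisfies (3).*

*Proof.* The critical submatrices of $A^{(k)}$ are the critical submatrices of $A$ with $j_2\le k$. By Proposition 1 and Theorem 1, $A$ is therefore greedy exactly when, for each critical $A_{IJ}$ and each $k$ with $j_2\le k\le n$, some $j$ with $j_0<j\le k$ satisfies (3). The case $k=j_2$ implies the others. $\square$

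## References

1. U. Faigle, W. Kern, B. Peis: On greedy and submodular matrices. In: TAPAS 2011, Lecture Notes in Computer Science 6595, Springer (2011).
2. U. Faigle, B. Peis: Two-phase greedy algorithms for some classes of combinatorial linear programs. ACM Transactions on Algorithms 6(4) (2010).
3. L.R. Ford, D.R. Fulkerson: Maximal flow through a network. Canadian J. Math. 8, 399–404 (1956).
4. A. Frank: Increasing the rooted-connectivity of a digraph by one. Math. Programming 84, 565–576 (1999).
5. M.X. Goemans, D.P. Williamson: The primal-dual method for approximation algorithms and its application to network design problems. In: Approximation Algorithms for NP-Hard Problems, D. Hochbaum, ed., PWS, 144–191 (1997).
6. A.J. Hoffman: On greedy algorithms that succeed. In: Surveys in Combinatorics, I. Anderson, ed., Cambridge Univ. Press, 97–112 (1985).
7. A.J. Hoffman: On simple combinatorial optimization problems. Discrete Math. 106/107, 285–289 (1992).
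8. D. Kornblum: Greedy algorithms for some optimization problems on a lattice polyhedron. Ph.D. thesis, City University of New York (1978).
9. J. Matuschke, B. Peis: Lattices and maximum flow algorithms in planar graphs. arXiv:1211.2189; extended abstract in WG 2010.
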